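# The Limits of Free Privacy in Ad-Supported Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the analysis of privacy options by Feigenbaum, Mitzenmacher, and Zervas extends. They showed that, under independent standard normal utilities, a site should make its privacy option free once a private user is worth $\sqrt2-1$ times as much as a targeted one. For independent mean-zero utilities with log-concave distributions, we show that the best possible constant is $\tanh 1\approx0.762$. We then consider competing sites, with utilities independent across sites. If each site's two utilities are independent with log-concave densities, there is a least-cost pure equilibrium, and the entry of another such site never raises its costs. For normal utilities, we find the exact covariance condition under which entry can raise a site's optimal cost; under that condition, sufficiently many identical sites all withdraw their privacy options. Without log-concavity, every bimatrix game is strategically equivalent to a two-site market with four independent utilities. Computing an exact equilibrium is therefore PPAD-hard.

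## 1 Introduction

Many advertising-supported websites let their users opt out of ad targeting. The option attracts people who would otherwise stay away, but it is also taken by people who would otherwise have seen more lucrative ads. The loss can be substantial: Johnson, Shriver, and Du [11] found that ads shown to opt-out users earn 52% less. An operator can balance these effects by choosing how much effort it takes to opt out.

Feigenbaum, Mitzenmacher, and Zervas [8] modeled this choice. Let $\gamma$ be the revenue from a private user relative to that from a targeted user. For one site with independent standard normal utilities, they showed that a costless option is optimal when $\gamma\ge\sqrt2-1$. For two sites with particular demand functions, they found two possible equilibria: both sites offer free privacy, or neither offers any. They suggested that this picture would carry over to more sites, that an entrant might force incumbents to offer privacy, and that other demand functions might yield other equilibria.

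We ask where these conclusions stop being true. In all of our results on competition, utilities are independent across sites. Our contributions are as follows.

- **The exact single-site threshold.** For independent utilities with log-concave distributions, we find the best possible threshold in terms of the fraction of users who would accept each service. It is $\tanh1$ for mean-zero utilities and $3/5$ for median-zero utilities. For $m$ identical mean-zero sites of this kind, the best possible threshold for free privacy to be a dominant strategy is $(e^{m+1}-1)/(me^{m+1}+1)$.
- **The exact effect of entry.** Suppose each site's utilities are independent with log-concave densities, or normal with equal variances. Then a least-cost pure equilibrium exists, and entry by such a site never raises its costs. For general normal utilities, the sign of one covariance decides whether entry can raise a site's optimal cost. Competition can even eliminate an option that a monopolist would offer for free.
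- **A universal duopoly.** For every rational $\gamma\in(0,1)$, two sites with four mutually independent, finitely supported utilities can reproduce any rational bimatrix game. Thus independence alone gives neither a pure equilibrium nor, unless PPAD is tractable, an efficient way to find a mixed one.

## 2 Related Work

The closest work is [8], whose user model we adopt. Its two-site framework takes demand functions as given. We derive them by applying the single-site user model to every site.

Berbeglia, Flores, and Gallego [2] study *refined assortment optimization*, in which a monopolist may make products harder to obtain. They give tight bounds on the revenue this adds in several choice models. Our thresholds instead identify when no obstacle is worthwhile.

Besbes and Sauré [3] study assortment competition under multinomial logit demand, and obtain a Pareto-dominant pure equilibrium when product sets are disjoint. Quint [15] uses independence and log-concavity to obtain strategic complementarity in price competition. Our positive result is in the same spirit, but a site collects none of the cost it imposes, and its two services compete with each other. We use the single-crossing methods of Karlin [12], Milgrom and Shannon [13], and Athey [1].

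Casadesus-Masanell and Hervas-Drane [4] show that stronger competition need not improve privacy when firms choose prices and disclosure levels. Our reversal involves no prices and comes from correlation between utilities.

Chen *et al.* [5] and Hajiaghayi and Mahdavi [10] prove PPAD-hardness for first-price auctions with correlated priors and for network Cournot competition, respectively. Their reductions use many players. Ours has two, each of whom chooses one number. To our knowledge, the thresholds, the covariance criterion, and the universality theorem below are new.

## 3 Single-provider case

A user has utility $U^S$ for the targeted service and $U^P$ for the private one. The provider picks a cost $c\in[0,\infty]$, where $\infty$ means that there is no privacy option. The user takes the best of $U^S$, $U^P-c$, and abstention, which is worth $0$. Normalized revenue is $r(c)=s(c)+\gamma p(c)$, where $0<\gamma<1$ and

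$$s(c)=\Pr[U^S\ge0,\ U^S>U^P-c],\qquad p(c)=\Pr[U^P-c\ge\max(U^S,0)].$$

### 3.1 Log-concave user utilities

Let $U^S$ and $U^P$ be independent, with densities $f,g$ and distribution functions $F,G$. We say that a utility has a *log-concave distribution* if it has a density and its distribution function is log-concave. Prékopa's theorem [14] states that convolutions of log-concave functions are log-concave, so a log-concave density suffices.

We have $r=(1-\gamma)s+\gamma(s+p)$ and $s+p=1-F(0)G(c)$. Hence

$$r(c)-r(0)=\int_0^c\Big[(1-\gamma)\int_0^\infty f(x)g(x+y)\,dx-\gamma F(0)g(y)\Big]dy.\tag{1}$$

The first term counts users who switch to the targeted service, and the second counts users who leave. To compare them, define

$$\Psi(a,b)=\frac{a}{a+b}\big(e^{a+b}-1\big)=a\int_0^1e^{(a+b)\tau}\,d\tau .$$

The partial derivatives $\Psi_1,\Psi_2$ are nonnegative for $a,b\ge0$. Differentiating $\Psi(\sigma a,\sigma b)$ at $\sigma=1$ gives

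$$a\Psi_1+b\Psi_2=ae^{a+b}.\tag{2}$$

**Lemma 1.** *Let $h,k$ be continuous, concave, and nondecreasing on $[0,\infty)$, with $h(0)=k(0)=0$, $h\le a$, $k\le b$, and $k'\le\lambda$. Then*
$$\int_0^\infty h'k'e^{h+k}\,dx\le\lambda\Psi(a,b).$$

*Proof.* We may assume that $h$ is not identically zero, so that $h(x)>0$ for $x>0$. Since $h'\le h/x$ and $k\le\lambda x$, we have $kh'\le\lambda h$. Applying (2) at $(h(x),k(x))$, we obtain almost everywhere

$$h'k'e^{h+k}=\Psi_1h'\cdot k'+\Psi_2k'\cdot\frac{kh'}{h}\le\lambda(\Psi_1h'+\Psi_2k')=\lambda\frac{d}{dx}\Psi(h,k).$$

Integrating proves the lemma. □

**Theorem 1.** *Let $a,b>0$. Suppose that $U^S,U^P$ are independent with log-concave distributions, $F(0)\ge e^{-a}$, and $G(0)\ge e^{-b}$. Then $c=0$ is optimal whenever*
$$\gamma\ge\frac{\Psi(a,b)}{1+\Psi(a,b)}.$$
*For every $a,b$, this threshold is best possible, even for log-concave densities.*

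*Proof.* Take $f,g$ to be right derivatives, and fix $y\ge0$. Apply Lemma 1 with

$$h(x)=\log\frac{F(x)}{F(0)},\qquad k(x)=\log\frac{G(x+y)}{G(y)},\qquad\lambda=\frac{g(y)}{G(y)}.$$

Because $f(x)g(x+y)=F(0)G(y)h'k'e^{h+k}$, the inner integral in (1) is at most $\Psi(a,b)F(0)g(y)$. The bracket in (1) is therefore nonpositive.

For the lower bound, take $F(x)=e^{a(x-1)}$ and $G(x)=e^{b(x-1)}$ for $x\le1$. Then

$$\int_0^\infty fg=\frac{ab}{a+b}\big(1-e^{-a-b}\big)=\Psi(a,b)F(0)g(0).$$

For any smaller $\gamma$, the bracket in (1) is positive and continuous at $y=0$. A small positive cost then beats $c=0$. □

**Corollary 1.** *For independent utilities with log-concave distributions, the best possible threshold is $\tanh1$ if both means are zero, and $3/5$ if both medians are zero.*

*Proof.* The variable $F(U^S)$ is uniform on $[0,1]$. If $U^S$ has mean zero, Jensen's inequality gives $\log F(0)\ge\mathbb E\log F(U^S)=-1$. (This is the familiar one-dimensional form of Grünbaum's bound [9].) The same holds for $G$. We may thus take $a=b=1$, and $\Psi(1,1)=(e^2-1)/2$. The extremal utilities are distributed as $1-E$, with $E$ standard exponential, and have mean zero.

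For medians, take $a=b=\log2$. Then $\Psi=3/2$, and the extremal utilities have median zero. □

*Remark 1.* Dropping either log-concavity or independence leaves no threshold below $1$. For independent utilities uniform on $[-2,-1]\cup[1,2]$, the cost $c=1$ converts some users and loses none. For standard normal utilities with correlation $\rho$, the marginal calculation in [8, Eq. 26] shows that $\gamma\ge1/(1+\sqrt{2-2\rho})$ is necessary, and this tends to $1$ as $\rho\to1$.

## 4 A many-player game

There are now $m$ sites, and the pairs $(U_i^S,U_i^P)$ are independent across sites. The sites simultaneously choose costs $c_i\in[0,\infty]$. Each user takes the best available service or abstains. Site $i$ earns $r_i=s_i+\gamma_ip_i$, where $s_i,p_i$ are its shares of targeted and private users and $0<\gamma_i<1$.

As in Section 3, a private service wins ties against targeted services and abstention. Other ties are broken in a fixed order. Normal distributions are always assumed nondegenerate.

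### 4.1 A sharp prisoners' dilemma

Call a cost *dominant* if it is a best response to all choices of the other sites.

**Theorem 2.** *Consider $m$ identical sites whose $2m$ utilities are independent, with mean zero and log-concave distributions. Free privacy is dominant whenever*
$$\gamma\ge\Gamma_m:=\frac{e^{m+1}-1}{me^{m+1}+1},$$
*and this threshold is best possible.*

*Proof.* Fix site $i$, and condition on $t=\max(0,\max_{j\ne i}(U_j^P-c_j))$. The variable $Z=\max_jU_j^S$ has the log-concave distribution function $F^m$. Given $Z$, each site attains this maximum with probability $1/m$.

Thus site $i$ earns $1/m$ times the revenue of a single provider with utilities $Z-t$ and $U_i^P-t$ and revenue ratio $m\gamma$. If $m\gamma\ge1$, then $c_i=0$ is optimal by (1). Otherwise Theorem 1 applies with $(a,b)=(m,1)$, and its threshold is $m\Gamma_m$.

If all utilities are distributed as $1-E$ and the rivals offer no privacy option, this single-provider instance is the extremal one of Theorem 1. □

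*Remark 2.* In the extremal market, each of $N$ costless services attracts a share $(1-e^{-N})/N$. Universal free privacy therefore pays each site less than no privacy exactly when $\gamma<\tanh(m/2)$. For two sites, a dilemma arises for all $\gamma$ from $\Gamma_2\approx0.464$ up to $\tanh1$.

### 4.2 The effect of entry

**Theorem 3.** *Suppose that each site's two utilities are either independent with log-concave densities, or bivariate normal with equal variances. Then there is a pure equilibrium that, among all pure equilibria, gives every site its lowest cost and its lowest revenue. If another such site enters, no incumbent's cost in this equilibrium rises.*

With unequal variances, entry can have the opposite effect.

**Theorem 4.** *Let a site have bivariate normal utilities and revenue ratio $\gamma$, and put*
$$\delta=\operatorname{Cov}(U^P-U^S,\ U^P-\gamma U^S).$$

1. *If $\delta\ge0$, then adding any rival, with the other rivals' costs held fixed, never raises the site's least optimal cost.*
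2. *If $\delta<0$, then in a market of sufficiently many copies of the site, offering no privacy option is strictly dominant. This holds for all means. Yet if $\mathbb EU^S$ is sufficiently negative, with the other parameters fixed, free privacy is the site's unique optimum as a monopolist.*

*Remark 3.* The second case occurs, for example, when $\gamma=1/2$ and $U^S=\frac32U^P+Z$, where $Z$ is independent normal noise whose standard deviation is less than half that of $U^P$. Here the users who value a site most also gain the most from targeting. Competition leaves each site with just those users.

We prove both theorems through three lemmas. Fix a site whose utilities are normal, or independent with densities. Let $T\ge0$ be a user's best alternative to that site, including abstention. Write $H$ for the distribution function of $T$ and $r_H(c)$ for the site's revenue. This revenue is continuous on $[0,\infty]$, so it has a least maximizer. For $c<c'\le\infty$, define

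$$W(x,y)=\Pr[U^S<x,\ y+c\le U^P<y+c'],\qquad\kappa(t)=(W_x+\gamma W_y)(t,t),$$

where subscripts denote partial derivatives.

**Lemma 2.** $\ r_H(c')-r_H(c)=\int_0^\infty H(t)\kappa(t)\,dt$.

*Proof.* Given $T=t$, raising the cost moves a mass $\int_t^\infty W_x(u,u)\,du$ of users to the targeted service. It drives away a mass $W(t,t)=-\int_t^\infty(W_x+W_y)(u,u)\,du$. Weighting these by $1-\gamma$ and $-\gamma$ gives a revenue change of $\int_t^\infty\kappa$.

Now average over $T$. Fubini's theorem applies because $|\kappa|$ is bounded by a sum of shifted marginal densities. □

Call the site *responsive* if, for all $c<c'$, there is a $t_0\in[0,\infty]$ such that $\kappa\ge0$ almost everywhere on $(0,t_0)$ and $\kappa\le0$ almost everywhere on $(t_0,\infty)$.

**Lemma 3.** *For a responsive site, replacing $H$ by a distribution function $\eta H$, with $\eta:[0,\infty)\to[0,1]$ nondecreasing, does not raise the least optimal cost.*

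*Proof.* Let $c$ be optimal against $H$, and let $c'>c$. Reading $\eta(\infty)$ as a limit, we have $\int\eta H\kappa\le\eta(t_0)\int H\kappa\le0$. So if $c'$ is optimal against $\eta H$, then $c$ is too. □

For the next lemma, recall that a kernel $K\ge0$ is *TP$_2$* if $K(u,v)K(u',v')\ge K(u,v')K(u',v)$ whenever $u<u'$ and $v<v'$. We use two standard facts [12]. First, $\psi(u-\alpha v)$ is TP$_2$ for log-concave $\psi$ and $\alpha\ge0$. Second, products and compositions $\int K(u,w)K'(w,v)\,dw$ of TP$_2$ kernels are TP$_2$.

**Lemma 4.** *Let $(X,Y)$ be bivariate normal, let $I$ be an interval with nonempty interior, and put $L(x,y)=\log\Pr[X<x,\ Y\in y+I]$. If $\theta\in[0,1]$ and $\operatorname{Cov}(Y-X,Y-\theta X)\ge0$, then*
$$(\partial_x+\partial_y)(\partial_x+\theta\partial_y)L\le0.\tag{3}$$

*Proof.* Both the covariance and the left side of (3) are affine in $\theta$. At $\theta=1$ the covariance is positive, and (3) holds because $L$ is concave by Prékopa's theorem. It therefore suffices to treat the least admissible $\theta$. This value is below $1$, and either it makes the covariance zero or it is itself zero.

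*Case 1: the covariance is zero.* The variables $\xi=(Y-\theta X)/(1-\theta)$ and $\zeta=(Y-X)/(1-\theta)$ are independent normals, and $(X,Y)=(\xi-\zeta,\xi-\theta\zeta)$. Writing $\phi_\xi,\phi_\zeta$ for their densities, we have

$$e^{L(u-v,\,u-\theta v)}=\iint\phi_\xi(u-u')\,\mathbf 1[u'>v']\,\mathbf 1[\theta v'-u'\in I]\,\phi_\zeta(v-v')\,du'dv'.$$

By the two facts above, this is TP$_2$ in $(u,v)$. Hence $\partial_u\partial_vL(u-v,u-\theta v)\ge0$, which is (3).

*Case 2: $\theta=0$.* Write $Y=\beta X+Z$ with $Z$ independent of $X$. Let $\sigma^2,\tau^2$ be the variances of $X,Z$. The hypothesis says that $\beta(1-\beta)\sigma^2\le\tau^2$.

Put $\ell(z)=\log\Pr[Z\in z+I]$. Then $-1/\tau^2\le\ell''\le0$. Indeed, $\ell$ is concave, while $\ell(z)+z^2/(2\tau^2)$ is the logarithm of a Laplace transform and hence convex. With $\phi_X$ the density of $X$, let

$$q_u(x,y)=\phi_X(x-u)\,e^{\ell(y-\beta(x-u))}.$$

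We have $e^L=\int_0^\infty q_u\,du$ and $\partial_xe^L=q_0$, so $1/L_x=\int_0^\infty(q_u/q_0)\,du$. Moreover,

$$(\partial_x+\partial_y)\partial_u\log q_u=\sigma^{-2}+\beta(1-\beta)\ell''\ge0.$$

Each ratio $q_u/q_0$ is therefore nondecreasing in the direction $(1,1)$, and so $L_x$ is nonincreasing in that direction. □

*Proof of Theorem 3.* We first show that every site is responsive. In the independent case, $W(x,y)=F(x)w(y)$, where $F$ and $w(y)=G(y+c')-G(y+c)$ are log-concave. On the interval where $W(t,t)>0$, the ratio $\kappa/W=F'/F+\gamma w'/w$ is nonincreasing. Elsewhere, $\kappa=0$ almost everywhere.

In the normal case, with variance $\sigma^2$ and correlation $\rho$, we have $\delta=\sigma^2(1+\gamma)(1-\rho)>0$. Lemma 4 with $\theta=\gamma$ shows that $\kappa/W$ is again nonincreasing.

Next, let $J_j$ be the joint distribution function of site $j$'s utilities. Site $i$ faces $H(t)=\prod_{j\ne i}J_j(t,t+c_j)$ for $t\ge0$. Lowering a rival's cost from $c_j'$ to $c_j$ multiplies $H$ by a nondecreasing function $\eta\le1$:

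- In the independent case, $\eta(t)=G_j(t+c_j)/G_j(t+c_j')$, with $0/0=0$. This is nondecreasing because $G_j$ is log-concave.
- In the normal case, $-\log\eta(t)=\int_{c_j}^{c_j'}(\partial_2\log J_j)(t,t+y)\,dy$. The integrand is nonincreasing in $t$ by Lemma 4 with $(X,Y)=(U_j^P,U_j^S)$, $I=(-\infty,0]$, and $\theta=0$. The relevant covariance is $\sigma^2(1-\rho)>0$.

By Lemma 3, the map $\mathrm{BR}$ of least best responses is monotone on $[0,\infty]^m$. Tarski's theorem [16] gives a fixed point $\underline c$ that lies below every $c$ with $\mathrm{BR}(c)\le c$. Every pure equilibrium $c$ satisfies this inequality. Revenue is nondecreasing in rivals' costs, so also

$$r_i(c)\ge r_i(\underline c_i,c_{-i})\ge r_i(\underline c).$$

Finally, an entrant multiplies $H$ by the distribution function of its best offer. By Lemma 3, the new best-response map sends $(\underline c,\infty)$ to a point below it. The new least equilibrium therefore lies below $(\underline c,\infty)$. □

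*Proof of Theorem 4.* If $\delta\ge0$, Lemma 4 makes the site responsive, and Lemma 3 gives the first part.

Suppose that $\delta<0$. Write $U^S=\beta U^P+Z$, with $U^P\sim N(\nu,\sigma^2)$ and $Z\sim N(\mu,\tau^2)$ independent. Then

$$\delta=(1-\beta)(1-\gamma\beta)\sigma^2+\gamma\tau^2,$$

so $1<\beta<1/\gamma$. Let $\phi,\Phi$ be the standard normal density and distribution function, let $g$ be the density of $U^P$, and put $V(x,z)=g(z)\Phi((x-\beta z-\mu)/\tau)$. Then $W(x,y)=\int_c^{c'}V(x,y+u)\,du$, and Lemma 2 yields

$$r_H'(c)=\int_0^\infty H(t)k(t,c)\,dt,\qquad k(t,c)=(V_x+\gamma V_z)(t,t+c).$$

Using $\phi(u)/\Phi(u)\ge-u$, we obtain, for $t,c\ge0$ and a constant $C$,

$$\frac{k(t,c)}{V(t,t+c)}\ge\frac{(1-\gamma\beta)\big((\beta-1)t+\beta c+\mu\big)}{\tau^2}-\frac{\gamma(t+c-\nu)}{\sigma^2}\ge\frac{|\delta|}{\sigma^2\tau^2}(t+c)-C.$$

So there is an $R>0$ such that $k(t,c)>0$ whenever $t+c\ge R$. In particular, $r_H'(c)>0$ for $c\ge R$.

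To handle $c\le R$, let $q=\Pr[U^S\le R]$. Choose $R'\ge R$ such that $Q=\Pr[\max(U^S,U^P)\le R']$ exceeds $q$. Whatever costs the $m-1$ rivals choose, $H\le q^{m-1}$ on $[0,R]$ and $H\ge Q^{m-1}$ on $[R',\infty)$. Hence

$$r_H'(c)\ge Q^{m-1}\min_{[R',R'+1]\times[0,R]}k\;-\;q^{m-1}R\max_{[0,R]^2}|k|,$$

which is positive for large $m$. Revenue is then strictly increasing in the site's own cost, so $c=\infty$ is strictly dominant.

It remains to consider the monopolist. Given $U^S$, the density of $U^P$ is bounded by a constant that does not depend on $\mu$. A cost $c>0$ therefore converts a mass of at most $K\Pr[U^S\ge0]\min(c,1)$. It drives away

$$\Pr[U^S<0,\ 0\le U^P<c]\ge K'\,\Phi\big(-(\beta+\mu)/\tau\big)\min(c,1).$$

Here $K,K'>0$ depend on neither $c$ nor $\mu$. As $\mu\to-\infty$, we have $\Pr[U^S\ge0]\to0$, while the $\Phi$ factor tends to $1$. For sufficiently negative $\mu$, every $c>0$ thus loses revenue. □

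### 4.3 Universality and the computation of equilibria

We now keep independence and drop log-concavity. For $i=0,\dots,n$, let
$$I_i=(i-\tfrac1{10},\,i+\tfrac1{10}]\cap[0,\infty).$$

**Theorem 5.** *Fix a rational $\gamma\in(0,1)$. Given rational matrices $A,B$ indexed by $\{0,\dots,n\}^2$, with $n\ge1$, one can construct in polynomial time a two-site market with $\gamma_1=\gamma_2=\gamma$ and four mutually independent, finitely supported utilities, such that:*

1. *iterated deletion of strictly dominated strategies removes all costs outside $\bigcup_iI_i$;*
2. *there are numbers $\lambda>0$, $\alpha_j$, and $\beta_i$ such that, for all $c_1\in I_i$ and $c_2\in I_j$,*
$$r_1=\lambda A_{ij}+\alpha_j,\qquad r_2=\lambda B_{ij}+\beta_i.$$

*Remark 4.* The terms $\alpha_j,\beta_i$ do not affect incentives. The mixed equilibria of the market are thus exactly the pairs of distributions on $\bigcup_iI_i$ that round to equilibria of $(A,B)$. Taking matching pennies gives a market with no pure equilibrium.

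*Proof.* We begin with two lemmas. Let $Z=\max(0,U_1^S,U_2^S)$, and call the site that attains it its *owner*. The first lemma is a discrete form of a standard observation about competing risks [17].

**Lemma 5.** *Let $0=z_0<\dots<z_K$ have positive masses $w_0,\dots,w_K$, and assign an owner to each $z_k$ with $k\ge1$. There are independent, finitely supported $U_1^S,U_2^S$ for which $Z=z_k$, with the assigned owner, has probability proportional to $w_k$, and for which both are negative when $Z=0$.*

*Proof.* Mark each $z_k$ with $k\ge1$ independently, with probability $w_k/(w_0+\dots+w_k)$. Let $U_i^S$ be the largest marked point assigned to site $i$, or $-1$ if there is none. A telescoping product gives $\Pr[Z\le z_k]=(w_0+\dots+w_k)/(w_0+\dots+w_K)$. □

Call a matrix *separable* if it is a function of $i$ plus a function of $j$, and write $M\equiv M'$ if $M-M'$ is separable. Let $\mathcal D$ be the linear space of matrices $M$ such that $M\equiv\varphi(i-j)$ for some function $\varphi$. For $1\le a,b\le n$, define

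$$S^{ab}_{ij}=\mathbf 1[i\ge a,\ j\ge b],\qquad P^{ab}_{ij}=\mathbf 1[i<a,\ i-j\le a-b],$$
$$\widehat M_{ab}=M_{ab}-M_{a-1,b}-M_{a,b-1}+M_{a-1,b-1}.$$

Unmarked sums below range over $1\le a,b\le n$.

**Lemma 6.** *Every matrix satisfies $M\equiv\sum\widehat M_{ab}S^{ab}$. Both $\sum S^{ab}$ and $\sum P^{ab}$ lie in $\mathcal D$.*

*Proof.* The first sum telescopes to $M_{ij}-M_{i0}-M_{0j}+M_{00}$. Next, $\sum S^{ab}_{ij}=ij\equiv-(i-j)^2/2$. Finally,

$$\sum P^{ab}_{ij}=\sum_{u=1}^{n-i}\min(n,u+j)\equiv-ij-\binom{\max(j-i,0)+1}{2}.\qquad\square$$

By Lemma 5, it suffices to build three finite measures: $\nu$ for $Z$ and its owner, and $\mu_1,\mu_2$ for $U_1^P,U_2^P$. Revenue is a sum over triples of atoms, weighted by the products of their masses. We normalize only at the end, which scales both revenues by the same positive factor. We write $|\nu|,|\mu_1|,|\mu_2|$ for the current total masses.

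We add atoms in *blocks*. Block $\ell=0,1,\dots$ has base $\ell(2n+10)$, and its atoms lie at *offsets* in $[0,n+1]$ from the base. Call a cost *moderate* if it is at most $n+\frac1{10}$. At moderate costs, any atom in a later block beats any atom in an earlier one. Adding a block therefore leaves the contributions of old triples unchanged, and each new triple is decided among its atoms in the new block.

In Steps 1–3, atoms of $\mu_1$ have offsets $a-\frac13$ and atoms of $\mu_2$ have offsets $b-\frac23$, for integers $a,b$. Atoms of $\nu$ have offset $0$ or $\frac1{10}$. For $c_1\in I_i$ and $c_2\in I_j$, there are no ties within a block, and:

- site 1's private service beats $Z$ exactly when $i<a$;
- site 2's private service beats $Z$ exactly when $j<b$;
- site 1's private service beats site 2's exactly when $i-j\le a-b$.

On these intervals we may thus regard $r_1,r_2$ as matrices.

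*Step 1: abstention.* In block $0$, give $\nu$ an ownerless atom at $0$ of mass $(1-\gamma)/\gamma$. Give $\mu_1$ a unit atom at each $a-\frac13$, and $\mu_2$ a unit atom at each $b-\frac23$, for $1\le a,b\le n$. Then

$$r_1=(1-\gamma)\sum P^{ab}\in\mathcal D,\qquad r_1+r_2\equiv-(1-\gamma)\sum S^{ab}.$$

*Step 2: the matrix entries.* For each pair $1\le a,b\le n$, add a block with unit atoms of $\mu_1,\mu_2$ at offsets $a-\frac13$ and $b-\frac23$. In it, give $\nu$ mass $x_{ab}$ at offset $0$, owned by site 1, and mass $y_{ab}-x_{ab}$ at offset $\frac1{10}$, owned by site 2.

Triples lying entirely in this block add $x_{ab}S^{ab}+\gamma y_{ab}P^{ab}$ to $r_1$, and add $y_{ab}(\gamma+(1-\gamma)S^{ab})$ to $r_1+r_2$. Triples with only their two private atoms in the block add a function of $i-j$ to $r_1$ and a constant to $r_1+r_2$. All other new triples make separable contributions. By Lemma 6, after this step,

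$$r_1+r_2\equiv(1-\gamma)\sum(y_{ab}-1)S^{ab},$$
$$r_1-\sum(x_{ab}-\tfrac12)S^{ab}-\gamma\sum(y_{ab}-1)P^{ab}\in\mathcal D.$$

Choose

$$y_{ab}=1+\varepsilon\,\frac{\widehat A_{ab}+\widehat B_{ab}}{1-\gamma},\qquad x_{ab}=\tfrac12+\varepsilon\widehat C_{ab},$$

where

$$C=A-\frac{\gamma}{1-\gamma}\sum(\widehat A_{ab}+\widehat B_{ab})P^{ab}.$$

Take a rational $\varepsilon>0$ small enough that $|y_{ab}-1|$ and $|x_{ab}-\frac12|$ are at most $\frac15$. All masses are then positive, and

$$r_1+r_2\equiv\varepsilon(A+B),\qquad r_1-\varepsilon A\in\mathcal D.$$

*Step 3: terms that depend on $i-j$.* Write $\varepsilon A-r_1\equiv\varphi(i-j)$. Linear functions of $i-j$ are separable, so we may take $\varphi$ strictly decreasing. Then

$$\varphi(i-j)\equiv\sum_{d=-n}^{n-1}w_d\,\mathbf 1[i-j\le d],\qquad w_d=\varphi(d)-\varphi(d+1)>0.$$

For each $d$, pick $1\le a,b\le n+1$ with $a-b=d$. Add a block with just two atoms: one of $\mu_1$ at offset $a-\frac13$ with mass $w_d/(\gamma|\nu|)$, and a unit atom of $\mu_2$ at offset $b-\frac23$. This adds $w_d\mathbf 1[i-j\le d]$ plus a constant to $r_1$, and a constant to $r_1+r_2$. After these blocks, $r_1\equiv\varepsilon A$ and $r_2\equiv\varepsilon B$.

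*Step 4: terms that depend on a site's own cost.* Consider a block with a unit atom of $\mu_1$ at offset $\theta$ and an atom of $\nu$ of mass $w$ at offset $0$. At all moderate costs, it adds a function of $c_1$ alone to each revenue. Up to a constant, it adds to $r_1$

$$(1-\gamma)w|\mu_2|\,\mathbf 1[c_1>\theta]\qquad\text{or}\qquad-\gamma w|\mu_2|\,\mathbf 1[c_1>\theta],$$

according as the owner is site 1 or site 2. Let $\theta$ range over the endpoints of the gaps between the $I_i$. We can then add to $r_1$, up to a constant, any function of $c_1$ that is constant on each $I_i$ and on each gap. The accompanying change in $r_2$ is a function of $c_1$ that is constant on each $I_i$.

After Step 3 we had $r_1=\varepsilon A_{ij}+e_i+e_j'$ for some numbers $e_i,e_j'$. At all costs, both revenues lay in $[0,\Omega]$, where $\Omega$ is the product of the three total masses at that time. Add to $r_1$ the function that equals $-e_i$ on $I_i$ and $-(1+\Omega+\max_i|e_i|)$ on the gaps. Do the same for site 2.

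Part 2 of the theorem now holds. Moreover, against any moderate cost, each cost in a gap is strictly worse than $0$.

*Step 5: large costs.* Let $M$ be the largest of the three total masses, and let $N=4M/\gamma$. Add a block with two atoms of mass $N$: one of $\mu_1$ at offset $n+\frac1{10}$, and one of $\nu$ at offset $0$, owned by site 2. If $c_1$ is moderate, this adds constants to both revenues, whatever $c_2$ is.

At $c_1=0$, site 1 earns at least $\gamma N^2|\mu_2|=4NM|\mu_2|$. At an immoderate cost, it earns nothing from triples that contain both new atoms. Its revenue is then at most $(2NM+M^2)|\mu_2|\le3NM|\mu_2|$.

Finally, recompute $M$ and $N$, and add the corresponding block for site 2. Every immoderate $c_2$ is now strictly dominated by $0$. Once these costs are deleted, the last block contributes only constants, so every $c_1\notin\bigcup_iI_i$ is strictly dominated by $0$. Once those are deleted, the same is true of site 2's costs in the gaps. This proves part 1, and part 2 is preserved.

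There are $O(n^2)$ atoms. Step 3 divides by a single total mass, which stays fixed during that step, and so does each half of Step 4. All masses, and the probabilities supplied by Lemma 5, therefore have polynomial bit length. This completes the proof of Theorem 5. □

**Corollary 2.** *Fix a rational $\gamma\in(0,1)$, and consider two-site markets with independent, finitely supported utilities. Computing an exact equilibrium is PPAD-hard, even when a finitely supported rational equilibrium is guaranteed to exist. Given that free privacy is an equilibrium, it is NP-hard to decide whether some equilibrium uses a cost above $\frac1{10}$ with positive probability.*

*Proof.* Finding a Nash equilibrium of a rational bimatrix game is PPAD-complete [6]. Conitzer and Sandholm [7] construct from a CNF formula, in polynomial time, a bimatrix game that has one known pure equilibrium and has another equilibrium exactly when the formula is satisfiable. Label the known equilibrium $(0,0)$. Both claims now follow from Theorem 5. □

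## 5 Conclusion

The case for free privacy made in [8] extends to all independent mean-zero utilities with log-concave distributions, provided that $\sqrt2-1$ is replaced by $\tanh1$. No smaller constant works. Competition favors privacy when utilities are independent with log-concave densities. It can eliminate privacy under correlated normal utilities, and it can reproduce any bimatrix game when only independence is assumed.

Two questions remain. First, we do not know the sharp single-site threshold for mean-zero, jointly log-concave utilities that are merely uncorrelated. Second, Theorem 5 encodes the game in small revenue differences. It therefore leaves open the complexity of finding an equilibrium to within a fixed additive error.
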